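# Composite Regret against Adaptive Adversaries: A Gap Theorem and Sublinear Regret without Cryptography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite regret charges a network of online learners for their losses and, with weight $c$, for their disagreement. Non-convex losses force the learners to randomize, so they must be unpredictable to the adversary and predictable to each other. We study this conflict for an adaptive adversary that hears every message. If the adversary is computationally unbounded, the minimax regret over $K$ rounds is $\Gamma K+O(\sqrt K)$ for an explicit $\Gamma>0$. If everyone runs in polynomial time, one would expect sublinear regret to require cryptography. We construct an oracle relative to which one-way functions do not exist, and yet regret $\tilde O(c^{1/3}K^{2/3})$ is achievable. The algorithm turns the harm done by the adversary into a certificate that the learners could not have computed themselves. This rate is optimal: regret $o(c^{1/3}K^{2/3})$ implies key agreement, which in turn gives regret $O(\sqrt K)$. For $c=K^\gamma$ with $-\frac12<\gamma<1$, the optimal exponents that occur relative to some oracle, along some infinite set of horizons, are exactly $\{\frac12\}\cup[\frac{2+\gamma}{3},\min\{1,1+\gamma\}]$.

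## 1 Introduction

**Setting.** Jiang et al. (2022) introduced composite regret for distributed online optimization. For non-convex losses they proposed DINOCO, a perturbed-leader method, with a stated bound of $O(\sqrt K)$ at weight $c=\Theta(\sqrt K)$. As a simplification, they take the adversary to be oblivious. A single learner can remove this assumption by drawing fresh randomness in every round. In a network, fresh private randomness is exactly what the disagreement term penalizes. We ask which rates are possible when the adversary adapts.

**Prior work.** Following Agarwal et al. (2019), Suggala and Netrapalli (2020) obtained regret $O(\sqrt K)$ for one learner with non-convex Lipschitz losses, also against adaptive adversaries. They showed that randomization is necessary.

Public-key cryptography is known to let players correlate their actions secretly (Gossner, 1998; Dodis et al., 2000; Halpern et al., 2014). Conversely, beating an information-theoretic bound in a game typically implies a cryptographic primitive (Hubáček et al., 2013, 2016). The closest such result is the dichotomy of Haitner et al. (2020): a two-party protocol with one-bit outputs either looks uncorrelated given its transcript, or yields key agreement infinitely often. It has constant accuracy and concerns an observer who never affects the protocol. Our adversary feeds its computations back to the agents for $K$ rounds, and this feedback changes the answer.

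**Our contributions.**

- We determine the minimax composite regret against unbounded adversaries, up to an additive $O(\sqrt K)$ (Theorem 1).
- We prove that without key agreement, efficient adversaries force regret $\Omega(c^{1/3}K^{2/3})$ infinitely often (Theorem 2).
- Our main result matches this bound relative to an oracle without one-way functions (Theorem 3). Thus no relativizing argument can derive one-way functions, let alone key agreement, from sublinear composite regret.
- We classify the possible exponents (Theorem 4). They are $\{\frac12\}\cup[\frac23,1]$ for constant $c$, and $\{\frac12\}\cup[\frac56,1]$ for the weight used by DINOCO.

**Outline:** Section 2 gives the model. Sections 3 and 4 treat unbounded and efficient adversaries, and Section 5 concludes. The proofs are in the appendices.

*Table 1: Regret for non-convex losses.*

| Result | Learners | Adversary | Condition | Regret |
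|---|---|---|---|---|
| Suggala–Netrapalli | one | adaptive | none | $O(\sqrt K)$ |
| DINOCO, as stated | network | oblivious | $c=\Theta(\sqrt K)$ | $O(\sqrt K)$ |
| Theorem 1 | network | adaptive, unbounded | none | $\Gamma K+O(\sqrt K)$ |
| Proposition 1 | network | adaptive, efficient | key agreement | $O(\sqrt K)$ |
| Theorem 2 | network | adaptive, efficient | no key agreement | $\Omega(c^{1/3}K^{2/3})$ |
| Theorem 3 | network | adaptive, efficient | an oracle without one-way functions | $\tilde O(c^{1/3}K^{2/3})$ |

## 2 Preliminaries

### 2.1 Composite Regret

There are $N\ge2$ agents on a connected graph. The mixing matrix $\Pi=(\pi_{ij})$ is symmetric and doubly stochastic, and its positive off-diagonal entries are the edges. The decision set is $\mathcal X=[-1,1]^n$, with radius $R=\sqrt n$. Each loss $f_k^i$ is $G$-Lipschitz and is normalized to vanish at $0$. With $F_k=\sum_i f^i_k$, the static composite regret is

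$$\mathrm{Reg}_K=\sum_{k=1}^K\Big[\sum_i f^i_k(x^i_k)+c\sum_{i,j}\pi_{ij}\|x^i_k-x^j_k\|^2\Big]-\min_{u\in\mathcal X}\sum_{k=1}^KF_k(u).$$

The parameters $N,n,\Pi,G$ are fixed and rational, and hidden constants may depend on them.

### 2.2 Adversaries

The agents have independent private coins. A round has three steps.

1. The agents exchange any number of messages along edges.
2. The agents choose their decisions while the adversary chooses the losses.
3. The decisions become public, and agent $i$ receives $f_k^i$.

The *view* consists of all messages so far and all past decisions and losses. The adversary's choices depend on the view and on its own coins.

*Efficient* means uniform probabilistic time polynomial in $K$. Efficient parties handle a loss through its table of values in $[-Gn,Gn]$, to precision $K^{-2}$, on a grid of mesh $K^{-2}$. We ignore the resulting $O(1)$ change in regret, as well as the exponentially small error in sampling rational probabilities with fair coins.

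For an infinite set $I\subseteq\mathbb N$, *key agreement along $I$* is an efficient two-party protocol with two properties for security parameters $K\in I$. The two output bits agree except with negligible probability, and every efficient observer of the transcript has negligible advantage in guessing them.

We use two known facts.

**Lemma 1.** *There are $\ell=O(\log K)$ and efficient maps $\Phi_k$ from $\{\pm1\}^\ell$ to the grid, with $\Phi_k$ determined by the losses before round $k$, such that for every loss sequence and uniform $U$,*
$$\sum_k\mathbb E_UF_k(\Phi_k(U))-\min_u\sum_kF_k(u)=O(\sqrt K).$$

**Lemma 2.** *Given the view, the agents' coins are independent. If they are finite uniform strings, each is conditionally uniform over the strings consistent with that agent's public behavior.*

## 3 Proposed Algorithm for Unbounded Adversaries

Put $\kappa_i=2c(1-\pi_{ii})$, and define the Huber functions $h_i$ and the constant $\Gamma$ by

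$$h_i(r)=\min_{0\le s\le r}\{G(r-s)+\kappa_is^2\},\qquad \Gamma=\sum_ih_i(R).$$

Let $s_i$ attain the minimum at $r=R$.

> **Algorithm 1: Shrunk Perturbed Leader.** In round $k$, the agents share all past losses and compute $m_k=\mathbb E_U\Phi_k(U)$. Agent $i$ draws a fresh private $U^i$ and plays $m_k+(s_i/R)(\Phi_k(U^i)-m_k)$.

**Theorem 1.** *Let $c>0$. Algorithm 1 has expected regret at most $\Gamma K+O(\sqrt K)$ against every adversary. Every algorithm has expected regret at least $\Gamma K$ against some adversary.*

The proof is in Appendix A. We have $\Gamma=\Theta(\min\{c,1\})$. For $c=\Theta(\sqrt K)$, staying at the origin is optimal up to $O(\sqrt K)$. The lower bound needs no eavesdropping in the case of DINOCO, whose only messages are past decisions.

## 4 Proposed Algorithm for Efficient Adversaries

From now on $c=K^\gamma$ for a rational $\gamma\in(-\frac12,1)$. The next two statements hold in the ordinary model of computation and relative to every oracle. The first is the standard use of cryptography for correlation.

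**Proposition 1.** *If key agreement exists along $I$, some efficient algorithm has expected regret $O(\sqrt K)$ for $K\in I$ against every efficient adversary.*

**Theorem 2.** *If key agreement does not exist along $I$, then for every efficient algorithm some efficient adversary forces expected regret $\Omega(c^{1/3}K^{2/3})$ for infinitely many $K\in I$.*

The proofs are in Appendix B. The difficulty in Theorem 2 is a circularity. To extract a key from round $k$, two parties must simulate the adversary in the earlier rounds, but that adversary is built from the machine that breaks their key. We let them simulate a faint attack that uses the agents' secrets instead. This substitution is undetectable up to regret $c^{1/3}K^{2/3}$. We now show that the circularity is a real obstruction beyond that point.

### 4.1 Proposed Algorithm: CePL

**Parameters.** Fix an infinite set $I$ and integers $J=J(K)$ with $1\le J\le\min\{K/c,\ c^2K\}$ for large $K$. The main case is $I=\mathbb N$ and $J=1$. Put

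$$L=\lceil\log_2K\rceil,\qquad M=K\ell,\qquad \Lambda=(cJ)^{1/3}K^{2/3}.$$

Let $\rho$ be the power of two in $(q/4,q/2]$, where $q=(J/(c^2K))^{1/3}$. Let $H=\lceil L^3\sqrt{JM/\rho}\,\rceil$. Then

$$J\le K,\qquad\rho\le\tfrac12,\qquad \rho M\ge J/4,\qquad c\rho M=O(\Lambda L),\qquad H=O(\Lambda L^{7/2}).\tag{1}$$

**Tables.** For every sufficiently large $K\in I$ and every $1\le d\le L$, *level* $(K,d)$ consists of the following independent random objects.

- For each $\xi\in\{\pm1\}^M$, a uniform permutation $g(\xi,\cdot)$ of $\{0,1\}^{2K}$. We call $(\xi,r)$ an *opening* of $g(\xi,r)$.
- For each tuple $\mathbf p=(p_1,\dots,p_N)$ of strings in $\{0,1\}^{2K}$, a string $z(\mathbf p)\in\{+1,-1,\star\}^M$. Its entries are independent. Each is $\star$ with probability $\rho$ and otherwise a uniform sign.

Write $z[\xi]$ for $z$ with each star replaced by the corresponding entry of $\xi$.

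**Certificates.** A certificate for level $(K,d)$ consists of $N$ openings $(\xi_i,r_i)$ and a rational vector $v\in[-1,1]^M$. Put $p_i=g(\xi_i,r_i)$ and $z=z(\mathbf p)$. Let $\chi_j$ be the common value of $\xi_{1j},\dots,\xi_{Nj}$ if they agree, and $0$ otherwise. Define

$$Y_j=2^N\chi_j\big(\mathbf 1[z_j=\chi_j]-\omega\,\mathbf 1[z_j=\star]\big),\qquad\omega=\frac{1-\rho}{2\rho}.$$

The certificate is *valid* if $\sum_jv_jY_j\ge H/2$.

**Queries.** The oracle answers three kinds of query.

- $\mathsf{Commit}_{K,d}(C,\xi,r)$ returns $g(\xi,r)$.
- $\mathsf{Coins}_{K,d}(C,i,\xi,r,\mathbf p)$ returns $z(\mathbf p)[\xi]$ if $g(\xi,r)=p_i$, and $\bot$ otherwise.
- $\mathsf{Space}(P,1^t)$ runs the deterministic machine $P$ in space $t$ and returns its output, or $\bot$ if it has none. The machine may read all levels with $K^d\le t$, including their parameters.

The first two queries return $\bot$ unless $d=1$ or $C$ is a valid certificate for level $(K,d-1)$.

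Combining random tables with polynomial space follows Impagliazzo and Rudich (1989). The stars act as hidden test positions, loosely as in the eavesdropper test of Bennett and Brassard (1984).

**The algorithm.** Split $\{1,\dots,M\}$ into $K$ consecutive blocks of length $\ell$. Suppose agent $i$ holds $b_i\in\{\pm1\}^M$ and plays $x_k^i=\Phi_k(\text{block }k\text{ of }b_i)$. Let

$$\phi_{ik}(U)=f^i_k(\Phi_k(U))/(NGn).$$

For $j$ in block $k$, condition on $U$ agreeing with $b_i$ at the earlier positions of that block. Let $\Delta_{ij}$ be the conditional expectation of $\phi_{ik}(U)$ times the bit of $U$ at position $j$. Then $|\Delta_{ij}|\le1/N$. By telescoping, the *excess* of round $k$ satisfies

$$\mathrm{ex}_k:=\frac{\sum_if^i_k(x^i_k)-\mathbb E_UF_k(\Phi_k(U))}{NGn}=\sum_{j\in\text{block }k}\ \sum_i\Delta_{ij}b_{ij}\in[-2,2].\tag{2}$$

> **Algorithm 2: Certificate-based Perturbed Leader (CePL).** Start with $d=1$ and an empty $C$.
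> 1. Each agent draws a fresh uniform $(\xi_i,r_i)$ and broadcasts $p_i=\mathsf{Commit}_{K,d}(C,\xi_i,r_i)$.
> 2. Each agent privately obtains $b_i=\mathsf{Coins}_{K,d}(C,i,\xi_i,r_i,\mathbf p)$.
> 3. In round $k$, agent $i$ plays $\Phi_k(\text{block }k\text{ of }b_i)$. Afterwards it broadcasts that block and its loss.
> 4. The level ends when the excess accumulated during it reaches $H$. The agents then broadcast their openings and set $v_j=\sum_i\Delta_{ij}$, with $\Delta_{ij}=0$ outside the rounds of this level. These data form the new $C$. They increase $d$ and return to step 1.
>
> If a query is refused or the levels run out, all agents play $0$ from then on.

### 4.2 Sublinear Regret for CePL

The analysis rests on two ways of averaging $Y_j$. Given the openings and the filled strings, $Y_j$ has mean zero, so the agents cannot make certificates from their own data. Given $z$ alone, $Y_j$ has the same mean as $b_{ij}$. An adversary that correlates the losses with the agents' bits therefore also correlates them with $Y$.

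In the next two lemmas, probabilities include the choice of the tables. Put $\delta_K=2^{-J-L^2}$.

**Lemma 3.** *An oracle algorithm running in time $t<K^d$ submits a valid certificate for level $(K,d)$ with probability at most $t^2\delta_K$.*

**Lemma 4.** *Run CePL against any adversary, even one that knows all tables. With probability $1-2^{-\Omega(L^2)}$, every string $z(\mathbf p)$ that it uses has at most $L^2\rho M$ stars, and every certificate that it forms is valid.*

An adversary can thus cause excess $H$ at a level only by unlocking the next one. Eventually the agents reach a level that is beyond its own computing power.

**Theorem 3.** *With probability one, the oracle has both of the following properties.*

*(a) Every efficiently computable function can be efficiently inverted with probability $1-o(1)$ on uniform inputs. In particular, one-way functions and key agreement do not exist.*

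*(b) Against every efficient adversary, CePL has expected regret $O(\Lambda\log^4K)$ for all sufficiently large $K\in I$.*

*For $I=\mathbb N$ and $J=1$, this is $O(c^{1/3}K^{2/3}\log^4K)$, which matches Theorem 2 up to the logarithmic factor.*

The proof is in Appendix C. For $J=1$, the exponent balances the disagreement $c\rho K$ caused by the stars against the excess $\sqrt{K/\rho}$ needed for a certificate.

For an oracle $\mathcal O$, let $e^*(\mathcal O,I)$ be the infimum of all $e$ with the following property: some efficient algorithm has, against each efficient adversary, expected regret at most $K^e$ for all sufficiently large $K\in I$.

**Theorem 4.** *As $\mathcal O$ ranges over oracles and $I$ over infinite sets, the values of $e^*(\mathcal O,I)$ are exactly*
$$\Big\{\frac12\Big\}\ \cup\ \Big[\frac{2+\gamma}3,\ \min\{1,1+\gamma\}\Big].$$
*The isolated point and both endpoints occur with $I=\mathbb N$.*

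The proof is in Appendix D.

## 5 Conclusions

Obliviousness is essential for composite regret, since an unbounded adaptive adversary forces $\Gamma K$. Against efficient adversaries, no optimal exponent lies strictly between $\frac12$ and $\frac{2+\gamma}3$. The upper edge of this gap can be attained in a relativized world without one-way functions.

Theorem 3 is an oracle separation and does not supply a practical algorithm. It concerns uniform computation, since a certificate given as advice would unlock a level. In this respect its hardness resembles that of auxiliary-input one-way functions (Ostrovsky and Wigderson, 1993), with the adversary supplying the input. Our upper bounds also assume fixed dimension and unrestricted communication between plays. We do not know whether the interior exponents in Theorem 4 occur with $I=\mathbb N$.

## Appendix A. Proof of Theorem 1

### A.1 Proofs for Lemmas 1 and 2

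Theorem 1 of Suggala and Netrapalli (2020) concerns a learner that minimizes $\sum_{l<k}F_l(u)-\langle\sigma,u\rangle$ to accuracy $\alpha+\beta\|\sigma\|_1$. The coordinates of $\sigma$ are independent exponentials of rate $\eta$. For fixed dimension, diameter and Lipschitz constant, its expected regret is

$$O\big(\eta K+(\beta K+1)/\eta+\alpha K+\beta K\big).$$

Take $\eta=K^{-1/2}$ and minimize over the tables, so that $\alpha=O(1/K)$ and $\beta=O(K^{-2})$. Write $\sigma_j=-\eta^{-1}\ln W_j$ with $W_j$ uniform, and round $W_j$ up to $6\lceil\log_2K\rceil$ bits. This preserves the stated accuracy unless some $W_j<K^{-2}$. That event costs $O(K^{-2})$ per round in expectation, which proves Lemma 1.

For Lemma 2, reveal the view one item at a time. An agent's item is a function of its own coins and the earlier view, so it conditions only one factor of a product measure. Given the earlier view, an adversary's item is independent of the agents' coins. ∎

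### A.2 Proof for Theorem 1

Let $t_i$ and $\sigma_i^2$ be the mean and total variance of $x^i_k$ given the view. By Lemma 2, the conditional expected penalty is

$$\sum_i\kappa_i\sigma_i^2+c\sum_{i,j}\pi_{ij}\|t_i-t_j\|^2.\tag{3}$$

*Upper bound.* In Algorithm 1, $t_i=m_k$ and $\sigma_i\le s_i$. Also $\mathbb E\|x^i_k-\Phi_k(U^i)\|\le R-s_i$. The current losses are independent of the fresh coins, so round $k$ costs at most $\mathbb E_UF_k(\Phi_k(U))+\Gamma$ in conditional expectation. Now apply Lemma 1.

*Lower bound.* The function $h_i$ is convex, nondecreasing and $G$-Lipschitz, and $h_i(r)\le\kappa_ir^2$. Up to an additive constant, the adversary plays $f^i_k(u)=-h_i(\|u-t_i\|)$. By (3), the agents' expected composite loss is nonnegative.

Since $\|\mathbf 1-t_i\|+\|-\mathbf 1-t_i\|\ge2R$, the average of $F_k$ over the two comparators $\pm\mathbf 1$ is at most $-\Gamma$. Summing over $k$ finishes the proof. ∎

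## Appendix B. Proofs of Proposition 1 and Theorem 2

### B.1 Proof for Proposition 1

Agent 1 draws $U_1,\dots,U_K\in\{\pm1\}^\ell$. They are forwarded along a spanning tree, with each bit masked by a fresh agreed key bit. The agents share past losses and play $\Phi_k(U_k)$. They pay no penalty except with negligible probability.

Replace the masks by independent uniform bits, while the agents still use the true $U_k$. Then $U_k$ is independent of the view before the decisions of round $k$, so

$$\sum_k\big[F_k(\Phi_k(U_k))-\mathbb E_UF_k(\Phi_k(U))\big]$$

has mean zero. This sum is efficiently computable and polynomially bounded. A hybrid argument over the key bits shows that the replacement changes its mean negligibly. Lemma 1 gives the bound. ∎

### B.2 A Faint Attack

Number the agents so that $\pi:=\pi_{12}>0$. Let $x_k$ and $y_k$ be the first coordinates of the decisions of agents 1 and 2. Choose $a\in(0,\frac12]$ and $B\ge1$ with

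$$aK\ge8,\qquad c\pi B\ge GaK.\tag{4}$$

Given a forecast $\hat x_k\in[-1,1]$, the attack uses fresh coins to draw a sign $\zeta_k$ with mean $a\hat x_k$. It sets

$$f^1_k(u)=\tfrac G2\big(\zeta_ku_1-\tfrac a2u_1^2\big)$$

and gives the other agents zero loss. Define

$$S_k=\sum_{l\le k}\big(\zeta_lx_l+\tfrac a2(1-x_l^2)\big),\qquad D_k=\sum_{l\le k}(x_l-y_l)^2.$$

Let $T$ be the first round with $D_T\ge B$ or $S_T\le-aK/8$, and let $T=K$ if there is none. All losses after round $T$ are zero. Note that $D_T\le B+4$. The attack *succeeds* if $D_T\ge B$ or $S_T\ge aK/4$.

**Lemma 5.** *The following hold even if the forecasts depend on the agents' coins.*

*(i) If the attack succeeds with probability at least $3/4$, then $\mathbb E\,\mathrm{Reg}_K\ge GaK/16$.*

*(ii) It fails with probability at most $\frac{256}{a^2K}+\frac8K\,\mathbb E\sum_{k\le T}(x_k-\hat x_k)^2$.*

*Proof.* Averaging over the comparators $(\pm1,0,\dots,0)$ gives $\mathrm{Reg}_K\ge\frac G2S_T+2c\pi D_T$. We always have $S_T\ge-aK/8-1\ge-aK/4$. By (4), the regret is at least $GaK/8$ on success and at least $-GaK/8$ on failure. This proves (i).

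The $k$-th increment of $S$ equals

$$(\zeta_k-a\hat x_k)x_k+\tfrac a2\big(1+\hat x_k^2-(x_k-\hat x_k)^2\big).$$

The first terms are martingale differences of variance at most one. By Kolmogorov's inequality, their partial sums stay below $aK/16$ in absolute value, except with probability $256/(a^2K)$. If also $\sum_{k\le T}(x_k-\hat x_k)^2<K/8$, then $S_k>ak/2-aK/8$ for all $k\le T$, and the attack succeeds. Markov's inequality gives (ii). ∎

For random signs with means $\mu,\nu\in[-\frac12,\frac12]$, we will also use

$$\mathrm{KL}(\mu\,\|\,\nu)\le\frac{(\mu-\nu)^2}{1-\nu^2}\le2(\mu-\nu)^2.\tag{5}$$

### B.3 Forecasting without Key Agreement

Holenstein (2005) proves the following for constants $\delta>(1-\varepsilon)/(1+\varepsilon)$ and uniform adversaries. Suppose an efficient protocol has unbiased output bits that agree with probability at least $(1+\varepsilon)/2$. Suppose that, conditioned on agreement, no efficient observer predicts them with probability above $1-\delta/2$. Then key agreement exists. The reduction is black-box and keeps the security parameter, so it applies relative to oracles and along $I$.

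Take $\varepsilon=0.98$ and $\delta=0.02$, and remove any bias with a public random mask. If there is no key agreement along $I$, we obtain:

**(H)** If the output bits of an efficient protocol disagree with probability at most $0.01$, some efficient observer guesses Alice's bit with error at most $0.02$ for infinitely many $K\in I$.

**Lemma 6.** *Assume (H). Let an efficient protocol have outputs $\bar x,\bar y\in\{-1+2j/K:0\le j\le K\}$ with $\mathbb E(\bar x-\bar y)^2\le1/(25m)$, where the integer $1\le m\le K$ is efficiently computable. Then some efficient estimator $\hat x\in[-1,1]$, given only the transcript, satisfies $\mathbb E(\bar x-\hat x)^2\le16/m$ for infinitely many $K\in I$.*

*Proof.* Put $X=K(\bar x+1)/2$ and $X'=K(\bar y+1)/2$. For a threshold $\theta$, define the margin $\mu(X,\theta)$ to be $X-\theta+1$ if $X\ge\theta$, and $\theta-X$ otherwise.

*Step 1: reduce to bits.* The parties publicly draw independent uniform $\theta,s\in\{1,\dots,K\}$. If $s\le\mu(X,\theta)$, Alice announces "keep" and the outputs are $\mathbf 1[X\ge\theta]$ and $\mathbf 1[X'\ge\theta]$. Otherwise both output $0$. When $|X-X'|=r$, exactly $1+\dots+r\le r^2$ pairs $(\theta,s)$ cause disagreement. Its probability is therefore at most $1/(100m)$.

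*Step 2: predict the bit.* Take the XOR of $m$ independent copies. By (H), some observer predicts Alice's XOR with error $\eta\le0.02$ for infinitely many $K\in I$. Fix such a $K$.

As in proofs of the XOR lemma (Goldreich et al., 1995), plant a given transcript at a random position, simulate the other copies, and cancel their known bits from the observer's answer. Let $w_j$ consist of the transcript and Alice's bit in copy $j$. Let $\psi(w_1,\dots,w_m)$ be the observer's error probability. On instance $w$, the planted guess errs with probability

$$\bar\psi(w)=\frac1m\sum_j\mathbb E[\psi\mid w_j=w].$$

Its mean is $\eta$. By convexity, and then orthogonality of the centered conditional expectations,

$$\operatorname{Var}\bar\psi\le\frac1m\sum_j\operatorname{Var}\mathbb E[\psi\mid w_j]\le\frac{\operatorname{Var}\psi}m\le\frac\eta m.$$

Chebyshev's inequality gives $\Pr(\bar\psi>1/3)\le1/(4m)$. A majority of $O(\log(2m))$ planted guesses thus has error at most $1/(2m)$.

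*Step 3: recover the number.* Given a transcript of the original protocol, run this predictor for every $(\theta,s)$ with the announcement "keep". For $Z\in\{0,\dots,K\}$, let $\mathrm{err}(Z)$ count the pairs with $s\le\mu(Z,\theta)$ whose prediction differs from $\mathbf 1[Z\ge\theta]$. Then $\mathbb E\,\mathrm{err}(X)\le K^2/(2m)$.

Two values at distance $r$ demand opposite predictions on $\sum_{j=1}^r\min\{j,r+1-j\}\ge r^2/4$ pairs. A minimizer $\hat X$ of $\mathrm{err}$ therefore satisfies $(X-\hat X)^2\le8\,\mathrm{err}(X)$. Output $\hat x=-1+2\hat X/K$. ∎

### B.4 Proof for Theorem 2

Let $\epsilon=\min\{10^{-3},\pi/G\}$. Let $a$ be the largest power of two not exceeding $\epsilon(c/K)^{1/3}$, and put $B=\epsilon^2/a^2\ge1$. Then $cB\ge aK/\epsilon$, and $a^2K\to\infty$ because $\gamma>-\frac12$. So (4) holds for large $K$.

Let a bar denote rounding to the nearest point of the grid in Lemma 6. The *ideal game* is the attack with forecast $\hat x_k=\bar x_k$. By Lemma 5(ii), it succeeds with probability $1-o(1)$.

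No legal adversary can use this forecast, but two parties can simulate the ideal game. Alice runs agent 1 and draws the signs, Bob runs the other agents, and they publish exactly the view. They publicly choose a uniform round $k$ and stop just before its losses are chosen. They output $\bar x_k$ and $\bar y_k$ if $k\le T$, and both output $-1$ otherwise. The mean squared difference of their outputs is at most

$$\frac{2(B+4)+8/K}K\le\frac{18B}K.$$

Apply Lemma 6 with $m=\lfloor K/(450B)\rfloor$, which is at least $K/(900B)$ for large $K$. It gives an efficient forecast $\hat x_k$ from the view such that, in the ideal game,

$$\mathbb E\sum_{k\le T}(\bar x_k-\hat x_k)^2\le14400B$$

for infinitely many $K\in I$.

The *real game* is the attack with this forecast, which is a legal efficient adversary. Both games are determined by the agents' coins and the signs. The chain rule, (5) and Jensen's inequality give

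$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le2a^2\cdot14400B=28800\epsilon^2.$$

By Pinsker's inequality, the total variation distance is at most $120\epsilon<1/8$. So the real attack succeeds with probability at least $3/4$ for infinitely many $K\in I$. Lemma 5(i) gives expected regret at least $GaK/16=\Omega(c^{1/3}K^{2/3})$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Proof for Lemma 3

Fix the algorithm's coins and all other levels. Its $\mathsf{Space}$ queries cannot read level $(K,d)$. Modify the run so that every certificate for this level is treated as invalid. The two runs agree until the first valid certificate is submitted, so it suffices to analyze the modified run.

At the end of the run, for each submitted certificate, evaluate $g$ on its openings and reveal the $N$ strings $b_i=z(\mathbf p)[\xi_i]$. At any stage, abort as soon as $g$ has been evaluated at two distinct openings with the same value. At most $t$ openings are evaluated, and $t<K^L<2^K$ for large $K$. Sampling the permutations lazily bounds the probability of aborting by $2t^22^{-2K}$.

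Now condition on $g$ and on a complete history without an abort, and consider one submitted certificate. Each of its strings $p_i$ has been opened in only one way. Hence all that the history reveals about $z=z(\mathbf p)$ is the $N$ equations $z[\xi_i]=b_i$. These factor over coordinates, so the $z_j$ remain independent, while $v$ is fixed.

If $\chi_j=0$ or $b_{1j}\ne\chi_j$, then $Y_j=0$. Otherwise $z_j$ equals $\chi_j$ or $\star$, with odds $\frac{1-\rho}2:\rho=\omega:1$. In every case,

$$\mathbb EY_j=0,\qquad\mathbb EY_j^2\le4^N/\rho,\qquad|Y_j|\le2^N/\rho.$$

By Bernstein's inequality and (1), the certificate is valid with probability at most

$$\exp\big(-\Omega(\min\{H^2\rho/M,\ H\rho\})\big)\le\exp(-\Omega(JL^3)).$$

Sum over at most $t$ certificates and add the probability of aborting. Since $J\le K$, the total is at most $t^2\delta_K$ once $K$ exceeds a constant. Levels are defined only for such $K$. ∎

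### C.2 Proof for Lemma 4

Draw the agents' openings for all levels in advance. Since each $g(\xi,\cdot)$ is a permutation, the tuple $\mathbf p$ of a level is uniform and independent of the tables and of $(\xi_i)_i$. The number of stars in $z(\mathbf p)$ is therefore binomial with mean $\rho M\ge1/4$. It exceeds $L^2\rho M$ with probability $2^{-\Omega(L^2)}$.

Condition on the tables, the adversary's coins, the history before the level, and a tuple $\mathbf p$ with at most that many stars. The $\xi_{ij}$ are still independent uniform signs. During the level, only bits of past blocks are published. Hence $\Delta_{ij}$ is a function of the signs $\xi_{i'j'}$ with $j'<j$. This includes the convention that it vanishes outside the rounds of the level.

If $z_j\neq\star$, then $b_{ij}=z_j$ and $\mathbb EY_j=2^Nz_j\Pr(\chi_j=z_j)=z_j$. If $z_j=\star$, then $b_{ij}$ and $Y_j$ both have mean zero. So the variables

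$$\sum_i\Delta_{ij}(b_{ij}-Y_j),\qquad j=1,\dots,M,$$

are martingale differences. They are $O(1/\rho)$ at stars and $O(1)$ elsewhere, so their squared bounds sum to $O(L^2M/\rho)$. By Azuma's inequality, their total exceeds $H/2$ with probability $\exp(-\Omega(L^4))$.

If the level ends, (2) gives $\sum_{i,j}\Delta_{ij}b_{ij}\ge H$. Outside the exceptional event, $\sum_jv_jY_j\ge H/2$, so the certificate is valid. A union bound over the $L$ levels finishes the proof. ∎

### C.3 Proof for Theorem 3

There are countably many machines with polynomial clocks, so it suffices to treat each one almost surely.

*(a)* Let $f$ run in time $t\ge m$ on inputs of length $m$. Call level $(K,d)$ *hard* if $K^d>t^8$. Certificates can be submitted for at most $t^2$ levels, and $\delta_K\le K^{-d}$. By Lemma 3, on a uniform input $f$ submits a valid hard certificate with probability at most $t^{-4}$. By Markov's inequality and the Borel–Cantelli lemma, for almost every oracle this probability is at most $1/m$ for all large $m$.

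Let $f'$ be $f$ with all hard certificates treated as invalid. It reads only levels with $K^d\le t^9$. Therefore $\mathsf{Space}$ queries of polynomial length can count the preimages of a value under $f'$ and return the preimage of any given rank. The inverter uses them to output a uniform preimage under $f'$.

If $w$ is uniform and $w'$ is a uniform preimage of $f'(w)$, then $w'$ is also uniform. So with probability at least $1-2/m$,

$$f(w')=f'(w')=f'(w)=f(w).$$

Thus one-way functions do not exist. Neither does key agreement, which implies them by a relativizing argument (Impagliazzo and Luby, 1989).

*(b)* For an efficient adversary, the whole game is an oracle algorithm running in time below $K^{d_0}$ for some constant $d_0$. Take $K$ so large that $d_0\le\sqrt L<L$. By Lemmas 3 and 4, with probability $1-2^{-\Omega(L^2)}$ the conclusions of Lemma 4 hold and no valid certificate for level $d_0$ is submitted. On this event no query is refused, and all rounds are played at levels at most $d_0$.

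Each level contributes excess at most $H+2$. The agents disagree only in rounds whose block contains a star, and the penalty in such a round is at most $4cnN$. By Lemma 1 and (1),

$$\mathrm{Reg}_K\le O(\sqrt K)+NGn\,d_0(H+2)+4cnN\,d_0L^2\rho M=O(\Lambda L^4).$$

By Markov's inequality and the Borel–Cantelli lemma, for almost every oracle the complementary event has probability at most $K^{-2}$ for all large $K\in I$. The regret is always $O(K^2)$, so the bound holds in expectation. ∎

## Appendix D. Proof of Theorem 4

### D.1 No Other Values Occur

Independent random losses $\pm Gu_1$ force expected regret $\Omega(\sqrt K)$, so $e^*\ge\frac12$. Playing $0$ gives regret $O(K)$. Playing $\Phi_k(U^i)$ with fresh private coins gives $O(\sqrt K+cK)$. Hence $e^*\le\min\{1,1+\gamma\}$. Proposition 1 and Theorem 2 exclude the open interval between $\frac12$ and $\frac{2+\gamma}3$.

### D.2 The Isolated Point and the Endpoints

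Take $I=\mathbb N$.

- Key agreement exists relative to a random trapdoor permutation (Gennaro et al., 2005). This gives $\frac12$.
- Theorems 2 and 3 with $J=1$ give $\frac{2+\gamma}3$.
- With a PSPACE-complete oracle, Lemma 2 lets the adversary of Theorem 1 compute the conditional means efficiently. This gives $\min\{1,1+\gamma\}$.

### D.3 Interior Values

Let $e$ be an interior point of the interval. Use the oracle of Section 4.1 with

$$J=\lceil K^{3e-2-\gamma}\rceil,\qquad I=\{K_1,K_2,\dots\},\qquad K_{m+1}=2^{K_m}.$$

The constraints on $J$ hold for large $K$, and $\Lambda=\Theta(K^e)$. Theorem 3(b) gives $e^*\le e$.

For the converse, use the attack of Appendix B.2. Let $a$ be a power of two of order $(cJ/K)^{1/3}/L$, and let $B=\lceil GaK/(c\pi)\rceil$. Then (4) holds for large $K$, and

$$aK=\Theta(K^e/L),\qquad a^2K\to\infty,\qquad B=o(K),\qquad a^2B=O(J/L^3).$$

*The adversary.* Fix an efficient algorithm $\mathcal A$. Choose a constant $d$ so that the ideal game, now with forecast $\hat x_k=x_k$, runs in time $o(K^d)$. Let $\mathcal A'$ be $\mathcal A$ with all queries to levels $(K,d')$ with $d'>d$ refused.

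For large $K\in I$, levels belonging to larger members of $I$ cannot be addressed in polynomial time. Smaller members $K'\le\log_2K$ satisfy $(K')^{\lceil\log_2K'\rceil}\le K$. Hence $\mathcal A'$ can be simulated within a $\mathsf{Space}$ query of polynomial length. The real adversary computes $\hat x_k$ as the average of $x_k$ over agent 1's coin strings that are consistent with the view under $\mathcal A'$. It uses $0$ if there are none.

*The attack succeeds against $\mathcal A'$.* Fix the oracle. By Lemma 2, $\hat x_k$ is the conditional mean of $x_k$, and $x_k$ and $y_k$ are conditionally independent. Therefore

$$\mathbb E\sum_{k\le T}(x_k-\hat x_k)^2\le\mathbb ED_T\le B+4.\tag{6}$$

By Lemma 5(ii), the attack succeeds with probability $1-o(1)$.

*The attack leaks too little to unlock a level.* Let $P$ and $Q$ be the joint laws of the tables, the agents' coins and the signs in the real and ideal games against $\mathcal A'$. By the chain rule, (5) and (6),

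$$\mathrm{KL}(P\,\|\,Q)\le2a^2(B+4)=O(J/L^3).$$

Let $E$ be the event that $\mathcal A'$ submits a valid certificate for some level $(K,d')$ with $d'\ge d$. Lemma 3 applies to the ideal game and gives $Q(E)\le LK^{2d}\delta_K\le2^{-J}$ for large $K$. By the data-processing inequality, and because $J$ grows polynomially,

$$P(E)\le\frac{\mathrm{KL}(P\,\|\,Q)+\ln2}{J\ln2}=O(L^{-3}).$$

Since $\sum_{K\in I}L^{-2}<\infty$, Markov's inequality and the Borel–Cantelli lemma show that, for almost every oracle, $E$ has probability at most $1/L$ for all large $K\in I$.

Outside $E$, the games against $\mathcal A$ and $\mathcal A'$ coincide. So the attack succeeds against $\mathcal A$ with probability $1-o(1)$, and Lemma 5(i) gives expected regret $\Omega(K^e/\log K)$. Almost every oracle has this property for all of the countably many algorithms $\mathcal A$. Hence $e^*=e$. ∎
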